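# Extragradient Can Fail in Min-Max Optimization with Hidden Structure: A Half-Step Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

In a hidden convex-concave game, disjoint blocks of parameters produce the inputs of a convex-concave payoff. Flokas, Vlatakis-Gkaragkounis and Piliouras showed that continuous gradient descent ascent (GDA) converges in these games from safe initializations when the payoff is strictly convex-concave. We show that the usual discrete-time remedies for cycling cannot replace strictness. We construct a hidden bilinear game with three parameters in which every initialization is safe. At all sufficiently small constant step sizes, extragradient, optimistic GDA and the proximal point method are driven away from its solutions, starting anywhere outside a prescribed neighborhood of them.

The construction adapts to every method in a class defined by second-order expansions, unless each player looks ahead on its own parameters by exactly half a step. With regularization of strength $\lambda$, the affected methods need $\Omega(\lambda^{-2})$ iterations at small step sizes. Conversely, an explicit method that looks half a step ahead on a player's own parameters, and further ahead on the opponent's, converges to an exact solution in every $C^2$ game of the class. This holds from every safe initialization once the step size is small enough.

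## 1 Introduction

Cycling in convex-concave games has well-known remedies. The proximal point method [Roc76], extragradient [Kor76] and optimistic GDA [DISZ18] all anticipate the next iterate, and this turns the closed orbits of a bilinear game into inward spirals. Applications such as generative adversarial networks run these methods on parameters, however, and the payoff is convex-concave only in the outputs that the parameters produce.

Hidden games model this situation. Vlatakis-Gkaragkounis, Flokas and Piliouras [VFP19] proved that GDA cycles in hidden bilinear games, and asked whether optimism, extra gradient steps or negative momentum would help. In [FVP21] the same authors built a Lyapunov function for continuous GDA in hidden convex-concave (HCC) games and proved convergence under strictness. For general non-strict games they add a regularizer, which requires access to the outputs and may move the solution.

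Later guarantees allow outputs to share parameters, but use additional structure. Some precondition the gradient or fit surrogate losses in the output space [MSGP22, SVMP23, DVL+25]. Others assume hidden strong convexity-concavity and wide networks [PV25]. On the negative side, standard methods can inherit spurious attractors from the GDA flow [HMC21], and the flow can cycle under two-sided Polyak–Łojasiewicz conditions [Mou26]. In the setting of [FVP21], the flow obeys the same Lyapunov inequality as in a convex-concave game, so these examples leave the following question open.

**Which discretizations of GDA solve hidden convex-concave games without strictness or regularization?**

**Our class of methods.** To second order in the step size, many methods are described by two numbers for each player. The number $a$ measures how many steps the player looks ahead on its own parameters, and $b$ measures the same for the opponent's. GDA has $a=b=0$, and the three remedies above have $a=b=1$. This description rests on the split of discretization error into self terms and interaction terms, due to Rosca et al. [RWDB21]; see also [Lu22]. Ordinary bilinear games have no self terms, so they give no information about $a$.

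**Our results.** We keep the assumptions of [FVP21], namely disjoint parameter blocks and safe initializations, and we use constant step sizes.

*Divergence.* Every method with $a\ne1/2$ fails at all small step sizes in some hidden bilinear game with three parameters (Theorem 1). The operators have no stationary points, and they are $C^1$-close to linear maps on the relevant region. Regularization of strength $\lambda$ does not help unless the step size is below $\lambda$, which costs $\Omega(\lambda^{-2})$ iterations (Corollary 1). For extragradient, no smooth hidden bilinear game with two parameters can serve as such an example (Proposition 1).

*Convergence.* An explicit method with $a=1/2<b$ converges in every HCC game, from every safe initialization, for small enough steps (Theorem 2). It uses only gradients with respect to the parameters. Together the two results determine exactly which members of a two-parameter family containing GDA and extragradient solve the whole class (Theorem 3).

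*Techniques.* The Lyapunov function of [FVP21] depends on the gradient line on which each block starts. The flow never leaves these lines, but the self term of a discrete method moves the iterates across them. We design an operator for which this motion raises the Lyapunov function during every revolution. The passage from revolutions to iterates is standard averaging and backward error analysis [HLW06]. The convergence proof combines the Lyapunov function of [FVP21] with an idea of Kallio and Ruszczyński [KR94] for convex-concave problems, which is to evaluate each player's gradient against a perturbed opponent.

**Organization.** Section 2 defines the games and the methods. Section 3 states the results, and Section 4 applies them to standard algorithms. Section 5 discusses their limits. All proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm, $V'$ for the Jacobian of a vector field $V$, and $x_+=\max\{x,0\}$. Smooth means $C^\infty$. The symbol $\oint$ denotes integration over one period of a periodic orbit.

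### 2.2 Hidden Convex Concave Games

Let $L:\mathbb R^n\times\mathbb R^m\to\mathbb R$ be convex in its first argument and concave in its second. Its stationary points are its saddle points, and are called *von Neumann solutions*. The minimizing player controls blocks $\theta_i\in\mathbb R^{n_i}$ and the maximizing player controls blocks $\phi_j\in\mathbb R^{m_j}$. Scalar *operators* $f_i,g_j$ produce the outputs

$$F(\theta)=(f_i(\theta_i))_{i\le n},\qquad G(\phi)=(g_j(\phi_j))_{j\le m}.$$

We assume that $L$ and the operators are $C^2$. With $z=(\theta,\phi)$, the payoff and the GDA field of the HCC game are

$$\ell(z)=L(F(\theta),G(\phi)),\qquad V=(V_\theta,V_\phi)=(-\nabla_\theta\ell,\ \nabla_\phi\ell).$$

Under the flow $\dot z=V(z)$, each block stays on its *gradient line*, the trajectory of its operator's gradient field through its initial value.

**Definition 1** ([FVP21]). An initialization is *safe* for a von Neumann solution if, for every block, the gradient line is nonconstant, is defined for all real times, and contains a point where the operator equals the corresponding coordinate of the solution. It is *safe* if it is safe for some solution.

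Existence for all times is implicit in [FVP21]. It holds, for example, when the gradients of the operators grow at most linearly.

### 2.3 Look-Ahead

We split $V'V=S+I$ into a self term and an interaction term:

$$S=\big(\nabla^2_{\theta\theta}\ell\,\nabla_\theta\ell,\ \nabla^2_{\phi\phi}\ell\,\nabla_\phi\ell\big),\qquad I=-\big(\nabla^2_{\theta\phi}\ell\,\nabla_\phi\ell,\ \nabla^2_{\phi\theta}\ell\,\nabla_\theta\ell\big).$$

A *method* assigns a sequence $(z_t)$ to a payoff $\ell$, an initialization $z_0$ and a step size $\eta$.

**Definition 2.** A method has *type* $(a,b;a',b')\in\mathbb R^4$ if for every dimension and every bound $B$ there are $K,\bar\eta>0$ with the following property. Whenever $\ell$ is smooth with derivatives of orders one to three bounded by $B$, and $0<\eta\le\bar\eta$, the iterates from any $z_0$ satisfy

$$\big\|z_{t+1}-z_t-\eta V(z_t)-\eta^2U(z_t)\big\|\le K\eta^3+e_t,\qquad e_t\ge0,\quad \sum_t e_t\le K\eta, \tag{1}$$

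where $U=(aS_\theta+bI_\theta,\ a'S_\phi+b'I_\phi)$. We abbreviate $(a,b;a,b)$ to $(a,b)$.

The errors $e_t$ accommodate the initial transient of methods with memory. The basic method of type $(a,b)$, which we call $\mathrm{GDA}(a,b)$, is

$$\begin{aligned}
\theta^+&=\theta-\eta\,\nabla_\theta\ell\big(\theta+a\eta V_\theta(z),\ \phi+b\eta V_\phi(z)\big),\\
\phi^+&=\phi+\eta\,\nabla_\phi\ell\big(\theta+b\eta V_\theta(z),\ \phi+a\eta V_\phi(z)\big).
\end{aligned} \tag{2}$$

Thus $\mathrm{GDA}(0,0)$ is GDA, $\mathrm{GDA}(\frac12,\frac12)$ is the explicit midpoint rule, and $\mathrm{GDA}(1,1)$ is extragradient.

## 3 Discrete-Time Learning in Hidden Convex Concave Games

### 3.1 Divergence in hidden bilinear games

Let $\theta=(s,\xi)\in\mathbb R^2$ be a single block and let $\phi\in\mathbb R$. We use the bilinear payoff with the regularizer of [FVP21],

$$L_\lambda(x,y)=xy+\frac\lambda2(x^2-y^2),\qquad 0\le\lambda\le1,$$

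whose only solution is $(0,0)$. Put $d(z)=\sqrt{s^2+\phi^2}$.

**Theorem 1.** *Fix a method of type $(a,b;a',b')$ with $a\ne1/2$, and fix $\varepsilon\in(0,1/2]$. There are bounded smooth operators $F:\mathbb R^2\to\mathbb R$ and $G:\mathbb R\to\mathbb R$, and a number $\eta_0\in(0,1]$, such that the games $L_\lambda(F(\theta),G(\phi))$ have the following properties.*

1. *Every initialization is safe, and the parameters that implement the solution form the line $\{d=0\}$.*
2. *On $\{d\le6/\varepsilon\}$ we have $G(\phi)=\phi$, $|F-s|\le\varepsilon$ and $\|\nabla F-(1,0)\|\le\varepsilon$.*
3. *If $0<\eta\le\eta_0$, $0\le\lambda\le\eta$ and $d(z_0)\ge\varepsilon$, then $d(z_t)\ge\varepsilon/5$ for all $t$, and $d(z_t)\ge1/\varepsilon$ for all sufficiently large $t$.*

*One choice of $F,G,\eta_0$ serves any finite set of methods whose values of $a$ lie on the same side of $1/2$.*

Exchanging the players gives the corresponding statement for $a'\ne1/2$. Apart from a saturation far from the solutions, the operator $F$ is

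$$f(s,\xi)=s+\frac1N\,P(Ns,\ s+k\xi),\qquad P(\tau,\omega)=\int_0^\tau\chi(\tau',\omega)\,d\tau', \tag{3}$$

where

$$\chi(\tau,\omega)=\delta\cos\tau+\delta\cos(2\tau+\omega)+\rho\,\delta^2\cos(\tau+\omega).$$

We take $\rho=0$ if $a>1/2$ and $\rho=1/2$ if $a<1/2$. We then choose $\delta$ small, $k$ large and $N$ large, in that order.

The ripples in (3) have two effects. They change the time needed to travel along a gradient line, and they make the self term push the iterate sideways. We correlate these effects so that the Lyapunov function gains an amount of order $\eta|a-\frac12|k^2\delta^6$ per revolution. The damping from the interaction term is bounded independently of $k$, so the gain prevails.

For $\lambda>0$, the flow converges exponentially at a rate proportional to $\lambda$ [FVP21, Theorem 7]. The methods of Theorem 1 cannot match this dependence at small step sizes.

**Corollary 1.** *Take the method and operators of Theorem 1 with $\varepsilon=1/2$. There are $c,\eta_1>0$ such that, for all $\lambda\in(0,1]$, all $\eta\in(0,\eta_1]$ and all $z_0$ with $d(z_0)=1$,*

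$$d(z_t)<\tfrac1{10}\quad\Longrightarrow\quad t\ge c\,\lambda^{-2}.$$

The failure of extragradient does not occur in planar hidden bilinear games, however non-linear the operators are.

**Proposition 1.** *Let $\ell=f(\theta)g(\phi)$ with $f,g:\mathbb R\to\mathbb R$ smooth. From every safe initialization, extragradient with a sufficiently small step size converges to a point where $f=g=0$.*

### 3.2 Convergence via a half step

When $a=1/2$ in (2), each block follows its gradient line to second order, and the mechanism of Theorem 1 disappears.

**Theorem 2.** *Let $b>1/2$, and let $z_0$ be safe for a solution $x^\circ$ of an HCC game. There are $\eta_0,C,c>0$ such that $\mathrm{GDA}(\frac12,b)$ with $0<\eta\le\eta_0$ satisfies the following.*

1. *The parameters $z_t$ converge, and the outputs of their limit form a von Neumann solution.*
2. *$\sum_t\|\nabla\ell(z_t)\|^2\le C\eta^{-2}$.*
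3. *If $L$ is $\lambda$-strongly convex and $\lambda$-strongly concave, then $\|(F(\theta_t),G(\phi_t))-x^\circ\|^2\le Ce^{-c\eta\lambda t}$.*

*The constants depend on $b$, the operators, $z_0$ and $x^\circ$. They otherwise depend on $L$ only through a bound on its first two derivatives over a compact set determined by these data.*

In particular, on the games of Corollary 1 a step size independent of $\lambda$ reaches output accuracy $\epsilon$ in $O(\lambda^{-1}\log(1/\epsilon))$ iterations. We also obtain a complete classification of the family (2).

**Theorem 3.** *Let $a,b\in\mathbb R$. If $a=1/2<b$, then in every HCC game and from every safe initialization, the outputs of $\mathrm{GDA}(a,b)$ converge to a von Neumann solution for all sufficiently small step sizes.*

*Otherwise there is an HCC game with at most four parameters, in which every initialization is safe, and a nonempty open set of initializations from which the outputs stay bounded away from the solution for every constant step size $\eta>0$.*

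## 4 Applications

**Standard methods.** The following types are verified in Appendix A.2. In the table, $\kappa$ is a fixed constant, $\beta\in(-1,1)$ is the momentum parameter, and $\kappa_\beta=-\beta/(1-\beta)<1/2$.

| Method | Type |
|---|---|
| Simultaneous GDA | $(0,0)$ |
| Alternating GDA | $(0,0;0,1)$ |
| Extragradient, optimistic GDA, proximal point | $(1,1)$ |
| Extragradient with extrapolation step $\kappa\eta$ | $(\kappa,\kappa)$ |
| Simultaneous GDA with momentum | $(\kappa_\beta,\kappa_\beta)$ |
| Alternating GDA with momentum [GHP+19] | $(\kappa_\beta,\kappa_\beta;\kappa_\beta,\kappa_\beta+1)$ |
| Competitive gradient descent [SA19] | $(0,1)$ |
| Consensus optimization with weight $\kappa\eta$ [MNG17] | $(-\kappa,\kappa)$ |

Theorem 1 applies to every row, except for $\kappa=1/2$ in the fourth and $\kappa=-1/2$ in the last.

**Hidden Matching Pennies.** Our operators are bounded. After an affine rescaling of the outputs, the game with $\lambda=0$ is therefore a $2\times2$ hidden bilinear game in the sense of [VFP19]. At small constant step sizes, the question raised there has a negative answer in the worst case for optimism, extra gradient steps and negative momentum.

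## 5 Discussion

In hidden games the self term can overpower the damping that look-ahead provides. A method with a type must cancel it exactly in order to solve all HCC games at small step sizes.

Our lower bounds concern the methods of Definition 2 and are not oracle lower bounds. They do not cover anchoring, adaptive steps, or corrections whose weight stays fixed as $\eta\to0$. Theorem 1 also leaves open integrators of order two or more, since these have type $(\frac12,\frac12)$. Our operators have large second derivatives, and the step size thresholds are not explicit. It remains open here whether extragradient can fail at all small step sizes when there are many outputs but each has a single parameter.

## Appendix A. Background

> We first reduce the behavior of a discrete method near periodic orbits to an integral over one period. We then verify the table of Section 4.

### A.1 One revolution

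**Lemma 1.** *Let $\mathcal A$ be a union of periodic orbits of a vector field $V$, with periods at most $T_{\max}$. On the $r$-neighborhood of $\mathcal A$, let $V$, a vector field $U$ and a function $H$ be bounded in $C^3$, with $\langle\nabla H,V\rangle=0$. Suppose that (1) holds whenever $z_t$ is in this neighborhood, and put*

$$Q=\langle\nabla H,\ U-\tfrac12V'V\rangle .$$

*Let $z_{t_0}\in\mathcal A$ lie on an orbit of period $T$, and let $t_1=t_0+\lceil T/\eta\rceil$. For small $\eta$ we have $H(z_t)=H(z_{t_0})+O(\eta)$ for $t_0\le t\le t_1$, and*

$$H(z_{t_1})-H(z_{t_0})=\eta\oint Q\,dt+O\Big(\eta^2+\sum_{t_0\le t<t_1}e_t\Big).$$

*The constants and the threshold on $\eta$ depend only on $K$, $r$, $T_{\max}$ and the $C^3$ bounds.*

*Proof.* Let $\zeta$ be the orbit with $\zeta(0)=z_{t_0}$, and let $\Delta_j=\|z_{t_0+j}-\zeta(j\eta)\|$. As long as $\Delta_j<r/2$,

$$\Delta_{j+1}\le(1+O(\eta))\Delta_j+O(\eta^2)+e_{t_0+j}.$$

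By induction, $\Delta_j=O(\eta)$ for $j\le t_1-t_0$. This gives the first claim, since $H$ is constant on $\zeta$.

Differentiating $\langle\nabla H,V\rangle=0$ along $V$ gives $V^\top\nabla^2H\,V=-\langle\nabla H,V'V\rangle$. Taylor's formula and (1) then give

$$H(z_{t+1})-H(z_t)=\eta^2Q(z_t)+O(\eta^3+e_t).$$

Replace $Q(z_{t_0+j})$ by $Q(\zeta(j\eta))+O(\eta)$ and sum. The Riemann sum $\eta\sum_jQ(\zeta(j\eta))$ differs from $\oint Q\,dt$ by $O(\eta)$. ∎

### A.2 Types of standard methods

Under the hypothesis of Definition 2, $V$ and its first two derivatives are bounded. Taylor's formula gives the types of (2) and of alternating GDA directly.

The proximal point update $z^+=z+\eta V(z^+)$ has a unique solution for small $\eta$. It satisfies $z^+-z=\eta V(z)+O(\eta^2)$, and substituting this back gives type $(1,1)$.

Optimistic GDA is $z_{t+1}=z_t+\eta V(z_t)+\eta(V(z_t)-V(z_{t-1}))$ with $z_{-1}=z_0$. For $t\ge1$ we have $z_t-z_{t-1}=\eta V(z_t)+O(\eta^2)$, which gives the same type.

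Competitive gradient descent is $z^+=z+\eta(\mathrm{Id}-\eta V'_{\rm off})^{-1}V$, where $V'_{\rm off}$ keeps the two off-diagonal blocks of $V'$. Since $V'_{\rm off}V=I$, its type is $(0,1)$. Consensus optimization is $z^+=z+\eta V-\kappa\eta^2\nabla^2\ell\,\nabla\ell$, and $\nabla^2\ell\,\nabla\ell=S-I$.

We normalize momentum as $z_{t+1}-z_t=(1-\beta)\eta W_t+\beta(z_t-z_{t-1})$ with $z_{-1}=z_0$. Here $W_t=V(z_t)$ in the simultaneous case. Then

$$z_{t+1}-z_t=(1-\beta)\eta\sum_{j=0}^t\beta^jW_{t-j}.$$

All steps are $O(\eta)$, so the right side equals $\eta V(z_t)+O(\eta^2+\eta|\beta|^t)$. It follows that

$$W_{t-j}=V(z_t)-j\eta\,(V'V)(z_t)+O\big((j+1)^2\eta^2+\eta|\beta|^{t-j}\big).$$

Since $(1-\beta)\sum_{j\ge0}j\beta^j=-\kappa_\beta$, we obtain (1) with $e_t=O(\eta(t+1)|\beta|^t)$. In the alternating case, the second block of $W_t$ is evaluated at $(\theta_{t+1},\phi_t)$. This adds $\eta(0,I_\phi(z_t))$ to the last display.

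## Appendix B. Hidden Bilinear Games

> We compute the contribution of the self term to one revolution as $N\to\infty$ (Lemma 2). For small $\delta$, its leading term is a multiple of the integral of a square, with a sign that we can choose (Lemma 3). A large $k$ makes it dominate all other contributions.

### B.1 Orbits and the Lyapunov function

Let $f$ be given by (3), with $0<\delta\le1/12$ and $k>0$. Since $\chi$ has mean zero in $\tau$, the function $P$ is $2\pi$-periodic in both arguments. Put $J=1+\chi$. Evaluating $J$ and $P$ at $(\tau,\omega)=(Ns,s+k\xi)$, and writing subscripts for partial derivatives, we have

$$f(0,\xi)=0,\qquad f_s=J+\frac{P_\omega}N,\qquad f_\xi=\frac{kP_\omega}N. \tag{4}$$

As $|\chi|\le3\delta\le1/4$, we may assume that $N$ is large enough for $\|\nabla f-(1,0)\|\le1/2$ to hold everywhere.

The gradient lines of $f$ are then graphs $\xi=\Xi(s,\alpha)$ over the whole $s$-axis, where

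$$\Xi_s=\gamma(s,\Xi),\qquad\Xi(0,\alpha)=\alpha,\qquad\gamma=f_\xi/f_s .$$

For each $s$, the map $\Xi(s,\cdot)$ is a diffeomorphism of $\mathbb R$. Define

$$A(s,\Xi(s,\alpha))=\int_0^s\frac f{f_s}\big(r,\Xi(r,\alpha)\big)\,dr,\qquad H=A+\frac{\phi^2}2. \tag{5}$$

The function $A$ is smooth, has period $2\pi/k$ in $\xi$, and satisfies $\langle\nabla A,\nabla f\rangle=f$. Thus $H$ is the Lyapunov function of [FVP21], defined on all gradient lines at once. Both $f/s$ and $f_s$ lie in $[\frac12,\frac32]$, so

$$\tfrac16d^2\le H\le\tfrac32d^2. \tag{6}$$

For the payoff $\ell=f(\theta)\phi$ we have

$$V=(-\phi\nabla f,\ f),\qquad S=(\phi^2\,\nabla^2f\,\nabla f,\ 0),\qquad I=-(f\nabla f,\ \phi\|\nabla f\|^2). \tag{7}$$

In particular, $\langle\nabla H,V\rangle=0$.

On a fixed gradient line, let $v$ be the time of the gradient flow of $f$ measured from $s=0$, and let $X(v)$ be the value of $f$. The GDA flow becomes

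$$\dot v=-\phi,\qquad\dot\phi=X(v),\qquad\text{with } X(0)=0 \text{ and } X'=\|\nabla f\|^2\ge\tfrac14.$$

In these coordinates $H=\int_0^vX+\phi^2/2$ is strongly convex. The polar angle of $(v,\phi)$ increases at the rate $(vX(v)+\phi^2)/(v^2+\phi^2)\ge1/4$. Hence each line $\alpha$ and each level $H=E>0$ determine one periodic orbit, of period at most $8\pi$.

### B.2 The contribution of the self term

Let a bar denote the mean over one period in $\tau$, and put

$$\mu(\omega)=\overline{1/J},\qquad\nu(\omega)=\overline{J\log J}.$$

Define

$$D_\delta(E,\psi)=\int_{\mathbb R}\sqrt{2\Big(E-\int_0^sr\,\mu(r+\psi)\,dr\Big)_+}\ \ \nu'(s+\psi)\left(\int_0^sr\,\mu'(r+\psi)\,dr\right)ds .$$

**Lemma 2.** *Fix $\delta$, $k$ and $0<E_1<E_2$. On the orbit with line $\alpha$ and level $E$,*

$$\oint\langle\nabla H,S\rangle\,dt=\oint\big(f^2-\phi^2\|\nabla f\|^2\big)\log f_s\,dt+2k^2D_\delta(E,k\alpha)+o(1)$$

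*as $N\to\infty$, uniformly in $\alpha\in\mathbb R$ and $E\in[E_1,E_2]$.*

*Proof.* Along the orbit, $\frac d{dt}\nabla f=-\phi\,\nabla^2f\,\nabla f$. Since $\nabla f=f_s\cdot(1,\gamma)$, we also have

$$\frac d{dt}\nabla f=\Big(\frac d{dt}\log f_s\Big)\nabla f+(0,\ f_s\dot\gamma).$$

Taking the inner product with $-\phi\nabla A$ gives

$$\langle\nabla H,S\rangle=-\phi f\,\frac d{dt}\log f_s-\phi A_\xi f_s\dot\gamma .$$

Integrate the first term by parts, using $\frac d{dt}(\phi f)=f^2-\phi^2\|\nabla f\|^2$. This yields the first integral in the lemma.

For the second term, note that $\dot s=-\phi f_s$, so $-\phi\,ds=|\phi|\,|ds|$. The orbit traverses the arc $\{A\le E\}$ of its gradient line once in each direction, with $|\phi|=\sqrt{2(E-A)}$. Therefore

$$-\oint\phi A_\xi f_s\dot\gamma\,dt=2\int_{\mathbb R}\sqrt{2(E-A)_+}\ A_\xi\,f_s\,\frac{d\gamma}{ds}\,ds. \tag{8}$$

Here all functions are evaluated at $(s,\Xi(s,\alpha))$, and $d/ds$ is the derivative along the line.

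By (6), only $|s|\le\sqrt{6E_2}$ matters. The estimates below are uniform on this interval and in $\alpha$, with constants depending on $\delta,k,E_2$. By (4), both $\gamma$ and $\gamma_\xi$ are $O(1/N)$. The equation for $\Xi$ and its variational equation give

$$\Xi=\alpha+O(1/N),\qquad\Xi_\alpha=1+O(1/N).$$

Put $\psi=k\alpha$. Along the line, $d/ds$ acts on functions of $(\tau,\omega)$ as $N\partial_\tau+(1+k\gamma)\partial_\omega$. Hence (4) gives

$$\frac f{f_s}=\frac sJ+O(1/N),\qquad\partial_\xi\frac f{f_s}=ks\,\partial_\omega\frac1J+O(1/N),\qquad f_s\frac{d\gamma}{ds}=kJ\,\partial_\tau\frac{P_\omega}J+O(1/N), \tag{9}$$

with the right sides evaluated at $(Ns,s+\psi)$.

We use the following form of the Riemann–Lebesgue lemma. Let $\Theta$ be continuous and $2\pi$-periodic in both arguments. In an integral over a bounded interval against a bounded equicontinuous family of weights, $\Theta(Ns,s+\psi)$ may be replaced by $\overline\Theta(s+\psi)$ with an error $o(1)$. The error is uniform in $\psi$, the weight and the endpoints. To see this, cut the interval into pieces of length $2\pi/N$.

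Apply this to (5) and to its derivative in $\alpha$, which reads $A_\xi\Xi_\alpha=\int_0^s\partial_\xi(f/f_s)\,\Xi_\alpha\,dr$. We obtain

$$A=\int_0^sr\,\mu(r+\psi)\,dr+o(1),\qquad A_\xi=k\int_0^sr\,\mu'(r+\psi)\,dr+o(1).$$

The last expression in (9) is bounded, so we may substitute these limits in (8) and then average that expression. Two integrations by parts in $\tau$ give

$$\overline{J\,\partial_\tau(P_\omega/J)}=-\overline{P_\omega\,\partial_\tau\log J}=\overline{J_\omega\log J}=\nu',$$

where we used $P_{\omega\tau}=J_\omega$ and $\overline{J_\omega}=0$. Thus (8) equals $2k^2D_\delta(E,\psi)+o(1)$. ∎

**Lemma 3.** *There is a continuous function $W(E,\psi)>0$, defined for $E>0$ and periodic in $\psi$, such that*

$$\delta^{-6}D_\delta\longrightarrow\big(\rho-\tfrac34\big)\big(\tfrac\rho2-\tfrac18\big)\,W\qquad(\delta\to0)$$

*uniformly on $[E_1,E_2]\times\mathbb R$. The coefficient is $3/32$ for $\rho=0$ and $-1/32$ for $\rho=1/2$.*

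*Proof.* With remainders bounded in $C^1$ as functions of $\omega$, we have

$$\overline\chi=0,\qquad\overline{\chi^2}=\delta^2+\rho\delta^3\cos\omega+O(\delta^4),\qquad\overline{\chi^3}=\tfrac34\delta^3\cos\omega+O(\delta^4).$$

The expansions $1/J=1-\chi+\chi^2-\chi^3+\cdots$ and $J\log J=\chi+\frac12\chi^2-\frac16\chi^3+\cdots$ give $\mu=1+O(\delta^2)$ and

$$\mu'=-\big(\rho-\tfrac34\big)\delta^3\sin\omega+O(\delta^4),\qquad\nu'=-\big(\tfrac\rho2-\tfrac18\big)\delta^3\sin\omega+O(\delta^4).$$

The stated convergence follows, with

$$W=\int_{-R}^R\sqrt{R^2-s^2}\,\sin(s+\psi)\,M(s)\,ds,\qquad R=\sqrt{2E},\qquad M(s)=\int_0^sr\sin(r+\psi)\,dr .$$

Now $\sin(s+\psi)M=(M^2)'/(2s)$ and $M=O(s^2)$. Integration by parts on each side of $0$ produces no boundary terms and gives

$$W=\frac{R^2}2\int_{-R}^R\frac{M(s)^2}{s^2\sqrt{R^2-s^2}}\,ds>0.\qquad∎$$

### B.3 Proof of Theorem 1

Put $E_1=\varepsilon^2/12$, $E_2=3/\varepsilon^2$ and $\mathcal A=\{E_1\le H\le E_2\}$.

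*The game.* Let $\sigma:\mathbb R\to\mathbb R$ be smooth and bounded, with all derivatives bounded, with $\sigma'>0$, and with $\sigma(x)=x$ for $|x|\le9/\varepsilon$. Set $F=\sigma\circ f$ and $G=\sigma$.

The gradients of $F$ and $G$ are bounded and never vanish. The gradient lines of $F$ are those of $f$, and each crosses $\{s=0\}=\{F=0\}$. This proves part 1. The payoffs $L_\lambda(F,G)$ have bounded derivatives, uniformly in $\lambda\in[0,1]$. So Definition 2 applies with constants independent of $\lambda$, and every step has length $O(\eta)$.

On the cylinder $\mathcal C=\{d\le6/\varepsilon\}$ we have $F=f$ and $G=\phi$. By (6), $\mathcal C$ contains the $1$-neighborhood of $\{H\le E_2\}$. By periodicity in $\xi$, the function $H$ and the fields (7) are bounded in $C^3$ on $\mathcal C$.

From now on $V,S,I$ denote the fields (7). On $\mathcal C$, the GDA field of the regularized game is $V-\lambda(f\nabla f,\phi)$, and its self and interaction terms differ from $S,I$ by $O(\lambda)$. If $\lambda\le\eta$, the iterates therefore satisfy (1) on $\mathcal C$ with the field $V$, a larger constant $K$, and

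$$U=(aS_\theta+bI_\theta,\ b'I_\phi)-\frac\lambda\eta\,(f\nabla f,\ \phi).$$

The function $Q$ of Lemma 1 is then

$$Q=\big(a-\tfrac12\big)\langle\nabla H,S\rangle-\big(b-\tfrac12\big)f^2-\big(b'-\tfrac12\big)\phi^2\|\nabla f\|^2-\frac\lambda\eta(f^2+\phi^2).$$

*The constants.* Orbits in $\mathcal A$ have period at most $8\pi$. They satisfy $|f|,|\phi|\le9/\varepsilon$ and $\|\nabla f-(1,0)\|\le1/2$. Lemma 2 thus gives

$$\oint Q\,dt\ \ge\ (2a-1)k^2D_\delta(E,k\alpha)-K_0-o(1)\qquad(N\to\infty),$$

where $K_0$ depends only on $\varepsilon$ and the type. In particular, $K_0$ does not depend on $\delta$, $k$ or $N$.

By Lemma 3 and our choice of $\rho$, we can fix $\delta\le\varepsilon/6$ so that $(2a-1)D_\delta$ has a positive lower bound on $[E_1,E_2]\times\mathbb R$. Next fix $k$ so that $(2a-1)k^2D_\delta\ge K_0+2$ there. Finally fix $N$ so large that part 2 holds and

$$\oint Q\,dt\ge1\quad\text{on every orbit in }\mathcal A,\text{ for all }\lambda/\eta\in[0,1]. \tag{10}$$

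These choices can be made at once for finitely many types with the same sign of $2a-1$.

*The iterates.* Call an interval $[t_0,t_1]$ as in Lemma 1 a *lap*. By (10), for small $\eta$ every lap that starts in $\mathcal A$ satisfies

$$H(z_{t_1})\ge H(z_{t_0})+\frac\eta2-K_1\sum_{t_0\le t<t_1}e_t \tag{11}$$

for a constant $K_1$. The subtracted terms add up to $O(\eta)$ over any collection of consecutive laps.

We claim that if $H(z_j)\ge h$ for some $h\in[2E_1,E_2]$, then $H(z_t)\ge h-O(\eta)$ for all $t\ge j$, with a uniform constant. Suppose that $H(z_t)<h$, and let $t'$ be the last index before $t$ with $H(z_{t'})\ge h$. Steps have length $O(\eta)$, so $H(z_{t'+1})\ge h-O(\eta)$. Divide the time from $t'+1$ onward into consecutive laps. By (11) and induction, every lap that starts by time $t$ starts at a level in $[h-O(\eta),h]$, and hence in $\mathcal A$. Within a lap $H$ changes by $O(\eta)$. This proves the claim.

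If $d(z_0)\ge\varepsilon$, then $H(z_0)\ge2E_1$ by (6). For small $\eta$, the claim gives $H(z_t)\ge E_1$ for all $t$, and so $d(z_t)\ge\varepsilon/\sqrt{18}>\varepsilon/5$.

If $H(z_t)$ stayed below $E_2$ forever, (11) would apply to infinitely many consecutive laps and force $H(z_t)$ to be unbounded. Hence $H(z_t)\ge E_2$ at some time. From then on the claim gives $H(z_t)\ge E_2/2$, and (6) gives $d(z_t)\ge1/\varepsilon$. ∎

### B.4 Proof of Corollary 1

Take $\eta_1\le\eta_0$. If $\lambda\le\eta$, Theorem 1 gives $d(z_t)\ge1/10$ for all $t$, so there is nothing to prove.

Suppose that $\eta<\lambda$ and $d(z_t)<1/10$. By (6), $H(z_0)\ge1/6$ and $H(z_t)<3/200$. Let $t'$ be the last index before $t$ with $H(z_{t'})\ge1/6$. The iterates $z_{t'},\dots,z_t$ lie in $\mathcal C$, where the regularized field is $V+O(\lambda)$. Since $\langle\nabla H,V\rangle=0$, each of these steps satisfies

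$$|H(z_{j+1})-H(z_j)|=O(\eta\lambda+\eta^2+e_j)=O(\lambda^2+e_j).$$

Summing gives $\frac16-\frac3{200}\le O(\lambda^2t+\eta_1)$. The claim follows when $\eta_1$ is small. ∎

### B.5 Proof of Proposition 1

Work on the product of the two gradient lines through the initialization. There $f'$ and $g'$ do not vanish, and there is a unique point $z^*=(\theta^*,\phi^*)$ with $f=g=0$. The flow $\dot\theta=-f'g$, $\dot\phi=fg'$ preserves

$$H=\int_{\theta^*}^\theta\frac f{f'}+\int_{\phi^*}^\phi\frac g{g'}.$$

With the two gradient-flow times as coordinates, $H$ is strictly convex on $\mathbb R^2$ and has its minimum at $z^*$. Its sublevel sets are therefore compact, and its positive level sets are periodic orbits.

Direct computation gives

$$\langle\nabla H,I\rangle=-\|V\|^2,\qquad\langle\nabla H,S\rangle=\ell\,\frac d{dt}\log\Big|\frac{g'}{f'}\Big|,\qquad\dot\ell=\dot\phi^2-\dot\theta^2 .$$

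On an orbit, $f$ and $g$ have simple zeros at distinct times. Hence $\ell\log|g/f|$ is absolutely continuous, and

$$\oint\dot\ell\,\log|g/f|\,dt=-\oint(f\dot g-g\dot f)\,dt=-\oint\|V\|^2dt .$$

For extragradient, $Q=\frac12\langle\nabla H,S+I\rangle$. Integrate the self term by parts and use $|g'/f'|=|\dot\phi/\dot\theta|\,|g/f|$. This gives

$$\oint Q\,dt=-\frac12\oint\big(\dot\phi^2-\dot\theta^2\big)\log\Big|\frac{\dot\phi}{\dot\theta}\Big|\,dt<0. \tag{12}$$

Indeed, the last integrand is nonnegative, and it is positive near the zeros of $f$.

Near $z^*$, the update is $z^+=z+\eta V+\eta^2V'V+O(\eta^3\|V\|^2)$, so

$$H(z^+)-H(z)=-\tfrac12\eta^2\,V^\top\nabla^2H\,V+O(\eta^3\|V\|^2).$$

Since $\nabla^2H(z^*)=\mathrm{Id}$, there is $E_1>0$ such that the right side is at most $-\eta^2\|V\|^2/8$ on $\{H\le E_1\}$ for all small $\eta$. Iterates that enter this set remain in it and converge to $z^*$, the only zero of $V$ there.

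On the compact set $\{E_1\le H\le H(z_0)\}$, the periods are bounded and (12) is bounded away from zero, by continuity. By Lemma 1 with $e_t=0$, every lap that starts in this set lowers $H$ by at least a fixed multiple of $\eta$. The iterates therefore enter $\{H\le E_1\}$. ∎

## Appendix C. Hidden Convex Concave Games

> We use coordinates along and across the initial gradient lines. For $\mathrm{GDA}(\frac12,b)$, the motion across the lines is of smaller order than the decrease of the Lyapunov function. Its total is therefore small, and the iterates never leave these coordinates.

### C.1 Proof of Theorem 2

Index the blocks of both players together, with parameters $z_i$, operators $h_i$ and outputs $x_i=h_i(z_i)$. Put $u=(-\nabla_FL,\nabla_GL)$, so that $V_i=u_i(x)\nabla h_i$. Let $\Gamma_i(v,\cdot)$ be the time-$v$ flow of $\nabla h_i$.

*Coordinates.* For $w_i\perp\nabla h_i(z_{0,i})$, put

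$$\Phi_i(v_i,w_i)=\Gamma_i(v_i,\ z_{0,i}+w_i),\qquad X_i=h_i\circ\Phi_i .$$

For a von Neumann solution $x^*$, define

$$H_{x^*}(v,w)=\sum_i\int_0^{v_i}\big(X_i(\tau,w_i)-x_i^*\big)\,d\tau .$$

We have $\partial_{v_i}X_i=\|\nabla h_i\|^2$. By safety, $H_{x^\circ}(\cdot,0)$ is defined everywhere, is strictly convex and has a minimizer. It is therefore coercive. Choose $R\ge2$ such that $H_{x^\circ}(v,0)>1$ whenever $\|v\|_\infty\ge R-1$.

On $[-R-1,R+1]\times\{0\}$ the $C^1$ map $\Phi_i$ is injective, because $X_i$ increases. Its derivative is invertible there, because the derivative of the flow is invertible and carries $\nabla h_i$ to $\nabla h_i$. Thus $\Phi_i$ is a diffeomorphism on a neighborhood of this compact segment. For small $r$, the maps $\Phi_i$ provide coordinates on a neighborhood of the larger of the sets

$$\Omega=\{\|v\|_\infty\le R,\ \|w\|\le r\},\qquad\Omega'=\{\|v\|_\infty\le R+1,\ \|w\|\le2r\}.$$

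We identify points with their coordinates. No $\nabla h_i$ vanishes on $\Omega'$. After decreasing $r$, we also have

$$H_{x^\circ}>0\quad\text{on }\Omega\cap\{\|v\|_\infty\ge R-1\}. \tag{13}$$

Since $H_{x^\circ}(0,w)=0$, for each $\|w\|\le r$ the minimum of $H_{x^\circ}(\cdot,w)$ over $\|v\|_\infty\le R$ is attained in the interior. The output at the minimizer is $x^\circ$.

*One step.* Let $z\in\Omega$ and $g=\|V(z)\|=\|\nabla\ell(z)\|$. The number $g$ is bounded and comparable to $\|u(x)\|$. The estimates below are uniform over $z\in\Omega$ and over all solutions $x^*$ that are outputs of points of $\Omega$. The symbol $o(\cdot)$ refers to $\eta\to0$.

For $\kappa\in\{\frac12,b\}$, let $z^\kappa=(\theta^\kappa,\phi^\kappa)=z+\kappa\eta V(z)$, with outputs $x^\kappa=(F^\kappa,G^\kappa)$. The update (2) is $z_i^+=z_i+\eta\tilde u_i\nabla h_i(z_i^{1/2})$, where

$$\tilde u=\big(-\nabla_FL(F^{1/2},G^b),\ \nabla_GL(F^b,G^{1/2})\big)=u(x)+O(\eta g).$$

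By uniform continuity of $\nabla^2h_i$ on compact sets, both $z_i^+$ and $\Gamma_i(\eta\tilde u_i,z_i)$ equal

$$z_i+\eta\tilde u_i\nabla h_i+\tfrac12\eta^2\tilde u_i^2\,\nabla^2h_i\nabla h_i+o(\eta^2)g^2 .$$

This step requires $a=1/2$. For small $\eta$ it follows that $z^+\in\Omega'$ and

$$v^+=v+\eta\tilde u+o(\eta^2)g^2,\qquad w^+=w+o(\eta^2)g^2. \tag{14}$$

Moreover, $X_i(v_i+\frac12\eta\tilde u_i,w_i)=x_i^{1/2}+O(\eta^2g)$. The function $H_{x^*}$ is Lipschitz on $\Omega'$, and $\partial^2_{v_i}X_i=2\nabla h_i^\top\nabla^2h_i\nabla h_i$ is bounded there. The midpoint rule for integrals therefore gives

$$H_{x^*}(z^+)-H_{x^*}(z)=\eta\,\langle\tilde u,\ x^{1/2}-x^*\rangle+o(\eta^2)g^2 .$$

Write $x^*=(p,q)$ and $\operatorname{gap}=L(F^b,q)-L(p,G^b)\ge0$. Convexity and concavity give

$$\begin{aligned}
\langle\tilde u,\ x^{1/2}-x^*\rangle&\le L(p,G^b)-L(F^{1/2},G^b)+L(F^b,G^{1/2})-L(F^b,q)\\
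&=-\operatorname{gap}+\ell(\theta^b,\phi^{1/2})-\ell(\theta^{1/2},\phi^b)\\
&=-\operatorname{gap}-\big(b-\tfrac12\big)\eta g^2+O(\eta^2g^2).
\end{aligned}$$

With $c_0=\frac12(b-\frac12)$, we conclude that for small $\eta$,

$$H_{x^*}(z^+)-H_{x^*}(z)\le-\eta\operatorname{gap}-c_0\eta^2g^2. \tag{15}$$

*The iterates stay in $\Omega$.* The initialization has coordinates $(0,0)$, so $H_{x^\circ}(z_0)=0$. Suppose that $z_0,\dots,z_t\in\Omega$. Then $z_{t+1}\in\Omega'$, and summing (15) gives

$$\sum_{j\le t}\eta^2\|V(z_j)\|^2\le c_0^{-1}\max_{\Omega'}|H_{x^\circ}|. \tag{16}$$

By (14) and (16), $\|w_{t+1}\|=o(1)$ uniformly in $t$, so $\|w_{t+1}\|\le r$ for small $\eta$. Also $H_{x^\circ}(z_t)\le0$, so (13) gives $\|v_t\|_\infty<R-1$, and hence $\|v_{t+1}\|_\infty\le R$. Thus $z_{t+1}\in\Omega$. By induction (16) holds for all $t$, which proves part 2.

*Convergence.* By (14) and (16), the increments of $w_t$ are summable, so $w_t\to w_\infty$. Since $V(z_t)\to0$, every limit point of $(z_t)$ has $u=0$, so its output is a solution.

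We finish with Opial's argument [Opi67]. Let $(v,w_\infty)$ and $(v',w_\infty)$ be limit points, with outputs $x$ and $x'$. By (15), both $H_x(z_t)$ and $H_{x'}(z_t)$ converge. So does their difference, $\langle x'-x,v_t\rangle$. Comparing its limits along the two subsequences gives

$$\sum_i\big(X_i(v_i',w_{\infty,i})-X_i(v_i,w_{\infty,i})\big)(v_i'-v_i)=0 .$$

Each $X_i$ is strictly increasing in its first argument, so $v=v'$. This proves part 1.

*The rate.* On $\Omega$, put

$$\widehat H(v,w)=H_{x^\circ}(v,w)-\min_{\|v'\|_\infty\le R}H_{x^\circ}(v',w).$$

The minimizer has output $x^\circ$, and each $\partial_{v_i}X_i$ lies between two positive constants. Hence $\widehat H$ is comparable to $\|x-x^\circ\|^2$. The subtracted minimum is Lipschitz in $w$, so by (14) it changes by $o(\eta^2)g^2$ in one step.

Under the hypothesis of part 3,

$$\operatorname{gap}\ge\tfrac\lambda2\|x^b-x^\circ\|^2\ge\tfrac\lambda4\|x-x^\circ\|^2-O(\eta^2g^2),$$

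where we used that $\lambda$ is at most the bound on the second derivatives of $L$. For small $\eta$, the term $c_0\eta^2g^2$ in (15) absorbs both errors. Therefore

$$\widehat H(z^+)\le\widehat H(z)-\tfrac14\eta\lambda\|x-x^\circ\|^2\le e^{-c\eta\lambda}\widehat H(z),$$

which proves part 3.

The sets $\Omega$ and $\Omega'$ were defined from the operators, $z_0$ and $x^\circ$ alone. The error terms involved $L$ only through bounds on its first two derivatives near the outputs of $\Omega'$. This gives the stated dependence of the constants. ∎

### C.2 Proof of Theorem 3

If $a=1/2<b$, apply Theorem 2.

If $b\le1/2$, take $\ell=\theta\phi$ with identity operators. One step of (2) multiplies $\theta^2+\phi^2$ by $1+(1-2b)\eta^2+b^2\eta^4$, which exceeds $1$ for every $\eta>0$.

If $a\ne1/2$, take the game of Theorem 1 with $\lambda=0$ and $\varepsilon=1/2$. Give the minimizing player one more scalar block $\vartheta$ with the identity operator, and add $\Lambda\vartheta^2/2$ to the payoff, where $\Lambda>0$. This is an HCC game whose only solution is $0$, and every initialization is safe. The old parameters evolve as before, while

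$$\vartheta^+=(1-\eta\Lambda+a\eta^2\Lambda^2)\,\vartheta .$$

Choose $\Lambda$ so large that $|1-x+ax^2|\ge1$ for all $x\ge\eta_0\Lambda$. Start from any point with $d>1/2$ and $\vartheta\ne0$. If $\eta>\eta_0$, then $|\vartheta_t|\ge|\vartheta_0|$ for all $t$. If $\eta\le\eta_0$, then $d(z_t)\ge1/10$ for all $t$. In that case the outputs stay away from $0$ because $|f|\ge|s|/2$ and $\sigma$ is increasing with $\sigma(0)=0$. ∎
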